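# When Fredholm Kernel Classifiers Can Learn Faster Than $1/l$

Claude

*Autonomous unpublished manuscript*

Fredholm kernel classifiers learn from $l$ labeled and $u$ unlabeled points by means of an inner kernel, an outer kernel, and a convex loss $\phi$. Their known learning rates approach $O(l^{-1})$ in a limiting case: Massart noise and a risk minimizer inside the hypothesis space. We determine when this rate can be beaten. Suppose that the inner kernel is strictly positive definite, the outer kernel is an even, decaying, translation-invariant window differentiable at the origin, the domain and the constant defining the model are large enough, and $\phi$ is the hinge loss or has $\phi''(0)>0$. In the limiting case there is then a dichotomy. If the window is positive definite and the conditional risk has unique minimizers, the excess misclassification error of the Fredholm classifier is exponentially small in $l$, uniformly over all marginals. If either property fails, the minimax error has exact order $l^{-1}$ for every $u$. For positive semidefinite outer kernels we also go beyond the limiting case. With the loss $|1-t|^\gamma$, $\gamma\ge2$, and Massart noise, exponential convergence persists when the approximation exponent exceeds $\gamma/(\gamma+2)$, and it can fail below this value. With the least square loss, a Tsybakov exponent in $(0,1)$, and covering exponents $s<2$ and $p<1$, we find the minimax rate for the worst pair of kernels. The Fredholm classifier attains it given enough unlabeled data.

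## 1 Introduction

Kernel classifiers are usually analyzed by bounding a convex risk and converting the result into a bound on the misclassification error. This route stops at the order $l^{-1}$, where $l$ is the number of labeled samples. There is also a statistical reason to expect a barrier there. A region of mass $1/l$ is missed by the labeled sample with constant probability, so a faster rate requires the labels seen elsewhere to determine the label of that region.

Fredholm learning (Que, Belkin, & Wang, 2014) applies an integral operator, estimated from labeled and unlabeled inputs, to the functions of a reproducing kernel Hilbert space (RKHS). Tao, Yuan, and Song (2016) analyzed it for regression. Gong, Xu, and Chen (2017) treated classification with a broad family of losses and an outer kernel that need not be positive definite. Their exponents stay below one and tend to one in a limiting case, which they regard as optimal.

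Rates faster than $l^{-1}$ are known in other settings. Audibert and Tsybakov (2007) obtained them for plug-in rules under conditions on the marginal density. For kernel methods they have been derived under low noise from uniform convergence (Koltchinskii & Beznosova, 2005; Pillaud-Vivien, Rudi, & Bach, 2018; Cabannes, Bach, & Rudi, 2021). Cabannes and Vigogna (2023) proved exponential rates for the hinge loss under a minimal mass condition. These are sufficient conditions, and they do not say which Fredholm schemes face a barrier at $l^{-1}$.

We show that the answer depends on two choices to which the existing rates are insensitive: whether the outer kernel is definite, and whether the conditional risk of the loss has flat minima. In the limiting case, for the translation-invariant kernels and the losses of corollary 1, the minimax error is either exponentially small or of exact order $l^{-1}$. For definite outer kernels we then locate the approximation exponent at which exponential convergence ends for power losses. We also find the worst-case polynomial rate for the least square loss.

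Section 2 fixes the setting. Section 3 states the bounds and then proves them. Section 4 lists the questions that remain.

## 2 Preliminaries

### 2.1 Classification and Surrogate Losses.

Let $X$ be a compact metric space and $\rho$ a probability measure on $X\times\{-1,1\}$ with marginal $P$. Write $\eta(x)=\mathrm{Prob}(y=1\mid x)$, $f_\rho=2\eta-1$, and $f_c=\operatorname{sgn}f_\rho$, with $\operatorname{sgn}0=-1$. The misclassification error $\mathcal R$ of a classifier $f$ satisfies

$$\mathcal R(f)-\mathcal R(f_c)=\int_{\{f\ne f_c\}}|f_\rho|\,dP. \tag{2.1}$$

As in Gong et al. (2017), a loss is a convex function $\phi:\mathbb R\to\mathbb R_+$ whose smallest zero is 1 and which has a negative derivative at 0. Define

$$Q_\eta(t)=\eta\phi(t)+(1-\eta)\phi(-t),\qquad \mathcal E(g)=\int Q_{\eta(x)}(g(x))\,dP,\qquad \mathcal E^*=\int\min_tQ_{\eta(x)}(t)\,dP.$$

Since $\phi$ is nonincreasing on $(-\infty,1]$ and nondecreasing on $[1,\infty)$, each $Q_\eta$ has a minimizer in $[-1,1]$.

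**Definition 1.** *The loss is strict if $Q_\eta$ has exactly one minimizer $t_\eta$ for every $\eta\in[0,1]\setminus\{1/2\}$. We then write $g_\rho(x)=t_{\eta(x)}$ wherever the minimizer is unique.*

Strictly convex losses, such as $|1-t|^\gamma$ with $\gamma>1$, are strict. The support vector machine losses $(1-t)_+^\gamma$, $\gamma\ge1$, are not, because $Q_1=\phi$ vanishes on $[1,\infty)$.

### 2.2 Fredholm Learning Framework.

The inner kernel $K_{\mathcal H}$ is a Mercer kernel with RKHS $\mathcal H$. The outer kernel $K$ is a continuous function on $X\times X$. For a probability measure $\nu$, put

$$(\mathcal K_\nu f)(x)=\int K(x,t)f(t)\,d\nu(t).$$

We observe independent pairs $(x_i,y_i)_{i\le l}$ from $\rho$ and independent inputs $x_{l+1},\dots,x_{l+u}$ from $P$. Let $\hat P$ be the empirical measure of all $n=l+u$ inputs, and let $\mathcal E_{\mathbf z}(g)=l^{-1}\sum_{i\le l}\phi(y_ig(x_i))$. The Fredholm classifier is

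$$\hat f=\operatorname{sgn}(\mathcal K_{\hat P}f_{\mathbf z}),\qquad f_{\mathbf z}=\arg\min_{f\in\mathcal H}\big\{\mathcal E_{\mathbf z}(\mathcal K_{\hat P}f)+\lambda\|f\|_{\mathcal H}^2\big\}. \tag{2.2}$$

We call $K$ *definite* if it is symmetric and positive semidefinite. Its RKHS is then denoted by $\mathcal H_K$. The next inequality holds for every marginal and drives all our rates faster than $l^{-1}$.

**Lemma 1.** *Let $K$ be definite, and let $\kappa\ge1$ bound both kernels. For every $\nu$ and $f\in\mathcal H$, the function $g=\mathcal K_\nu f$ lies in $\mathcal H_K$, and*

$$\|g\|_K^2=\int fg\,d\nu,\qquad \|g\|_\infty^2\le\kappa^2\|f\|_{\mathcal H}\|g\|_{L^1(\nu)}.$$

**Proof.** The integral defining $g$ converges in $\mathcal H_K$, so the reproducing property gives the identity. Now use $\|g\|_\infty^2\le\kappa\|g\|_K^2$ and $\|f\|_\infty\le\kappa\|f\|_{\mathcal H}$. □

## 3 Bounds of Generalization Error

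Let $\mathcal B_R$ be the ball of radius $R$ in $\mathcal H$, and let $\bar{\mathcal B}_1$ be the absolutely convex hull of $\{K(\cdot,t):t\in X\}$. Write $\mathcal N_\infty$ for covering numbers in the uniform norm. We use the following conditions from Gong et al. (2017), with a common constant $A\ge1$ in the last two.

**Assumption 1** (capacity condition). For all $\varepsilon>0$,

$$\log\mathcal N_\infty(\mathcal B_1,\varepsilon)\le C_s\varepsilon^{-s},\qquad \log\mathcal N_\infty(\bar{\mathcal B}_1,\varepsilon)\le C_p\varepsilon^{-p}.$$

**Assumption 2** (approximation condition). For some $\beta\in(0,1]$ and all $\lambda>0$,

$$\mathcal D(\lambda):=\min_{f\in\mathcal H}\big\{\mathcal E(\mathcal K_Pf)-\mathcal E^*+\lambda\|f\|_{\mathcal H}^2\big\}\le A\lambda^\beta.$$

The minimizer is denoted by $f_\lambda$.

**Assumption 3** (noise condition; Tsybakov, 2004). For some $\alpha\in(0,1]$ and every measurable $S\subset X$,

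$$P(S)\le A\Big(\int_S|f_\rho|\,dP\Big)^\alpha.$$

Gong et al. subtract $\mathcal E(f_\rho)$ in assumption 2. We subtract $\mathcal E^*$, which is the same for the least square loss and is the minimal risk for every loss. Their variance-expectation condition is not needed here.

Let $\mathcal P(\alpha,\beta,A)$ be the set of distributions satisfying assumptions 2 and 3. For $\alpha=1$, assumption 3 is Massart's condition $|f_\rho|\ge1/A$ almost surely. We call $\alpha=\beta=1$ the *limiting case*. The minimax error is

$$\mathcal M_{l,u}(\mathcal P)=\inf_{\tilde f}\sup_{\rho\in\mathcal P}\mathbb E\big[\mathcal R(\tilde f)-\mathcal R(f_c)\big],$$

where the infimum is over all learning rules. All our lower bounds remain valid when the rule is also given $P$. Constants $c,C>0$ may change from line to line and never depend on $l$, $u$, or $\rho$.

**Theorem 1.** *Let $K$ be definite and $\phi$ strict. For every $A$ there is a fixed $\lambda>0$ such that, for all $l\ge1$, $u\ge0$, and $\rho\in\mathcal P(1,1,A)$,*

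$$\mathrm{Prob}\{\mathcal R(\hat f)>\mathcal R(f_c)\}\le Ce^{-cl}. \tag{3.1}$$

**Definition 2.** *A window is an even, continuous, integrable function $k:\mathbb R^d\to\mathbb R$ that is differentiable at 0, tends to zero at infinity, and has $k(0)>0$.*

**Theorem 2.** *Let $K(x,t)=k(x-t)$ for a window $k$, and let $K_{\mathcal H}$ be strictly positive definite. Suppose that one of the following holds:*

*(a) $\phi$ is not strict.*

*(b) $k$ is not positive semidefinite on $\mathbb R^d$, and $\phi$ is not affine on any neighborhood of 0.*

*If $X\subset\mathbb R^d$ contains a sufficiently large ball and $A$ is sufficiently large, then for all $l\ge1$ and $u\ge0$,*

$$\frac1{8l}\le\mathcal M_{l,u}(\mathcal P(1,1,A))\le\frac Cl.$$

*The lower bound also holds for $\mathcal P(\alpha,\beta,A)$ with any $\alpha,\beta\in(0,1]$.*

**Corollary 1.** *Let the kernels, $X$, and $A$ be as in theorem 2, and let $\phi$ be the hinge loss or satisfy $\phi''(0)>0$. In the limiting case, the minimax error is $o(l^{-1})$ if and only if $k$ is positive semidefinite and $\phi$ is strict. It is then exponentially small, and otherwise it has exact order $l^{-1}$.*

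**Remark 1.** Take a gaussian inner kernel. With a gaussian window, the least square loss gives exponential convergence, while the hinge and squared hinge losses give $l^{-1}$. With the Epanechnikov window $(1-|x|^2)_+$, whose Fourier transform changes sign, all three give $l^{-1}$. These statements compare models rather than algorithms on one distribution, since assumption 2 depends on the loss and the kernels.

The hinge case shows that a uniform exponential bound for Fredholm support vector machines needs a further hypothesis, such as the minimal mass condition of Cabannes and Vigogna (2023).

The next result measures how far from $\beta=1$ exponential convergence survives.

**Theorem 3.** *Let $\phi(t)=|1-t|^\gamma$ with $\gamma\ge2$.*

*(a) If $K$ is definite and $\beta>\gamma/(\gamma+2)$, then equation 3.1 holds on $\mathcal P(1,\beta,A)$ for a suitable fixed $\lambda$.*

*(b) If $\beta<\gamma/(\gamma+2)$, there are $X$, $A$, an inner kernel, and a definite outer kernel, satisfying assumption 1 for all $s,p>0$, such that $\mathcal M_{l,u}(\mathcal P(1,\beta,A))\ge1/(8l)$ for all $l\ge1$ and $u\ge0$.*

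For $\alpha<1$ the worst-case rates are polynomial. Define $r$ by $1/r=1/s+1/p$, and set

$$\theta=\begin{cases}\dfrac{2\beta}{2\beta(2-\alpha)+r(2-\alpha-2\alpha\beta)},&\alpha(1+2\beta)\le2,\\[3mm] \dfrac{2\beta-1}{4\beta(1-\alpha)},&\alpha(1+2\beta)>2.\end{cases} \tag{3.2}$$

**Theorem 4.** *Let $\phi(t)=(1-t)^2$, $0<\alpha<1$, $0<\beta\le1$, $0<s<2$, and $0<p<1$.*

*(a) Let $K$ be definite and let assumption 1 hold. Take $\lambda=\max\{l^{-1},l^{-\theta(2-\alpha)}\}^{1/\beta}$. If $l+u\ge1/\lambda$, then*

$$\sup_{\rho\in\mathcal P(\alpha,\beta,A)}\mathbb E\big[\mathcal R(\hat f)-\mathcal R(f_c)\big]\le Cl^{-\theta}.$$

*(b) There are $X$, an inner kernel, and a definite outer kernel, depending only on $s$ and $p$ and satisfying assumption 1, such that for all sufficiently large $A$ and $l$ and every $u\ge0$,*

$$\mathcal M_{l,u}(\mathcal P(\alpha,\beta,A))\ge l^{-\theta}/32.$$

**Remark 2.** We have $\theta>1$ exactly when $\alpha>\frac12+\frac1{4\beta}$. The misclassification exponent stated by Gong et al. (2017) is at most $2\beta/[(2-\alpha)(2\beta+s\beta+s)]$, which is always smaller than $\theta$. They take $u$ of order $l^2$. The condition in theorem 4(a) holds for $u\ge l^2$ when $\beta\ge1/2$, and for every $u$ when $\beta=1$.

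**Remark 3.** For the least square loss and $\beta=1$, assumption 2 gives $f_\rho=\mathcal K_Pf$ for some $f\in\mathcal H$. If $K$ is definite, this implies a source condition for ordinary ridge regression with kernel $K$, and exponential rates for such methods under Massart noise are known from the works cited in section 1. The RKHS-norm bounds of Smale and Zhou (2007) and Fischer and Steinwart (2020), combined with the uniform-norm comparison of Audibert and Tsybakov (2007), give the exponents $1/[6(1-\alpha)]$ and $1/[(4+2p)(1-\alpha)]$ for that method. For $\alpha\ge2/3$, theorem 4 gives $1/[4(1-\alpha)]$ and shows that it is optimal. Lai, Li, Huang, and Lin (2024) obtained matching bounds for Sobolev kernels without a noise condition.

We turn to the proofs.

### 3.1 Estimation in the Uniform Norm.

Put $\Theta=\{\eta\in[0,1]:|2\eta-1|\ge1/A\}$.

**Lemma 2.** *(a) There is $t_A>0$ such that every minimizer $t$ of $Q_\eta$, $\eta\in\Theta$, satisfies $\operatorname{sgn}(2\eta-1)\,t\ge t_A$.*

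*(b) Let $\phi$ be strict. For each $\tau>0$ there is $\mu(\tau)>0$ such that, whenever $\eta(x)\in\Theta$ almost surely,*

$$\mathcal E(g)-\mathcal E^*\le\mu(\tau)\quad\Longrightarrow\quad\|g-g_\rho\|_{L^1(P)}\le2\tau.$$

**Proof.** (a) By symmetry, let $2\eta-1\ge1/A$. The right derivative of $Q_\eta$ at $t$ is $\eta\phi'_+(t)-(1-\eta)\phi'_-(-t)$. As $t\to0$, it tends uniformly in $\eta$ to $(2\eta-1)\phi'(0)\le\phi'(0)/A<0$. Hence it is negative at some $t_A>0$ independent of $\eta$, and convexity gives the claim.

(b) Uniqueness and compactness make $\eta\mapsto t_\eta\in[-1,1]$ continuous on $\Theta$. Therefore

$$\mu(\tau)=\min_{\eta\in\Theta}\min_\pm\{Q_\eta(t_\eta\pm\tau)-Q_\eta(t_\eta)\}>0.$$

By convexity, $|t-t_\eta|\le\tau+\tau\,[Q_\eta(t)-Q_\eta(t_\eta)]/\mu(\tau)$ for all $t$. Integrating proves the claim. □

Call $f\in\mathcal H$ *$\lambda$-good* if $\mathcal E(\mathcal K_Pf)-\mathcal E^*+\lambda\|f\|_{\mathcal H}^2\le2A\lambda^\beta$.

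**Proposition 1.** *Let $K$ be definite. Suppose that either*

*(i) $\phi$ is strict and $\rho\in\mathcal P(1,1,A)$, or*

*(ii) $\phi(t)=|1-t|^\gamma$ with $\gamma\ge2$, and assumption 2 holds with $\beta>\gamma/(\gamma+2)$.*

*Then every $\lambda$-good $f$ satisfies $\|\mathcal K_Pf-g_\rho\|_{L^\infty(P)}\le b(\lambda)$, where $b$ does not depend on $\rho$ and $b(\lambda)\to0$ as $\lambda\to0$. In case ii one can take $b(\lambda)=C\lambda^{(\beta(\gamma+2)-\gamma)/(4\gamma)}$.*

**Proof.** Let $\lambda_j=2^{-j}\lambda$, $f^{(0)}=f$, and $f^{(j)}=f_{\lambda_j}$ for $j\ge1$. Each $f^{(j)}$ is $\lambda_j$-good.

In case i, all these functions have norm at most $\sqrt{2A}$. By lemma 2, $\mathcal K_Pf^{(j)}\to g_\rho$ in $L^1(P)$, and almost surely along a subsequence. Apply lemma 1 to $f-f^{(j)}$ and pass to the limit. Whenever $2A\lambda\le\mu(\tau)$, this gives

$$\|\mathcal K_Pf-g_\rho\|_{L^\infty(P)}^2\le C\|\mathcal K_Pf-g_\rho\|_{L^1(P)}\le2C\tau.$$

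In case ii, Clarkson's inequality

$$\Big|\frac{a+a'}2\Big|^\gamma+\Big|\frac{a-a'}2\Big|^\gamma\le\frac{|a|^\gamma+|a'|^\gamma}2$$

yields $Q_\eta(t)-Q_\eta(t_\eta)\ge2^{1-\gamma}|t-t_\eta|^\gamma$ for all $\eta$. Hence

$$\|\mathcal K_Pf^{(j)}-g_\rho\|_{L^1(P)}\le C\lambda_j^{\beta/\gamma},\qquad \|f^{(j)}\|_{\mathcal H}\le C\lambda_j^{(\beta-1)/2}.$$

Lemma 1 now gives $\|\mathcal K_P(f^{(j)}-f^{(j+1)})\|_\infty^2\le C\lambda_j^{\beta/\gamma+(\beta-1)/2}$. The exponent is positive, so $\mathcal K_Pf^{(j)}$ converges uniformly, and its limit equals $g_\rho$ almost surely. Summing the geometric series proves the bound. □

**Proof of Theorems 1 and 3(a).** Fix $\lambda$ with $b(\lambda)\le t_A/2$. Comparison with the zero function shows that $f_{\mathbf z},f_\lambda\in\mathcal B_R$, where $R=\sqrt{\phi(0)/\lambda}$. The families

$$\{t\mapsto K(x,t)f(t):x\in X,\ f\in\mathcal B_R\},\qquad \mathcal G_R=\{\mathcal K_\nu f:\nu\text{ a probability measure},\ f\in\mathcal B_R\}$$

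are bounded and equicontinuous, and they do not depend on $\rho$. They therefore have finite uniform nets of every radius. Also, $\phi$ is Lipschitz on bounded intervals.

By Hoeffding's inequality and a union bound, for each fixed $\varepsilon>0$, with probability at least $1-Ce^{-cl}$, all $f\in\mathcal B_R$ satisfy

$$\|\mathcal K_{\hat P}f-\mathcal K_Pf\|_\infty\le\varepsilon,\qquad |\mathcal E_{\mathbf z}(\mathcal K_Pf)-\mathcal E(\mathcal K_Pf)|\le\varepsilon.$$

Choose $\varepsilon<t_A/2$ so small that these imply $|\mathcal E_{\mathbf z}(\mathcal K_{\hat P}f)-\mathcal E(\mathcal K_Pf)|\le A\lambda^\beta/2$ on $\mathcal B_R$. Comparing $f_{\mathbf z}$ with $f_\lambda$ in equation 2.2 shows that $f_{\mathbf z}$ is $\lambda$-good. By proposition 1, $|\mathcal K_{\hat P}f_{\mathbf z}-g_\rho|<t_A$ almost surely. Lemma 2(a) then gives $\hat f=f_c$ almost surely. □

### 3.2 Bounds of Order $1/l$.

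The first part of the next lemma is the classical rare-point argument (Ehrenfeucht, Haussler, Kearns, & Valiant, 1989). The second part says how to realize it in the Fredholm model.

**Lemma 3.** *(a) Suppose that $\rho_+,\rho_-\in\mathcal P$ have the same marginal, with mass $1/(2l)$ at a point $t_0$. Suppose also that they agree off $t_0$ and give $t_0$ the labels $+1$ and $-1$ with certainty. Then $\mathcal M_{l,u}(\mathcal P)\ge1/(8l)$.*

*(b) Let $K_{\mathcal H}$ be strictly positive definite. Suppose there are distinct points $t_0,\dots,t_N$, numbers $\eta_1,\dots,\eta_N\ne1/2$, and functions $g_\pm=\sum_{i=1}^Nc_i^\pm K(\cdot,t_i)$ such that $g_\pm(t_0)=\pm1$ and both $g_\pm(t_i)$ minimize $Q_{\eta_i}$ for $1\le i\le N$. Then for all sufficiently large $A$ and every $l$, such a pair $\rho_\pm$ exists in $\mathcal P(1,1,A)$.*

**Proof.** (a) With probability $(1-1/(2l))^l\ge1/2$, no labeled input equals $t_0$. Given this event, the data have the same law under $\rho_+$ and $\rho_-$. Under one of them, the prediction at $t_0$ is therefore wrong with conditional probability at least $1/2$. Such a mistake costs $1/(2l)$.

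(b) Put $w=1/(2l)$. Give $t_0$ mass $w$, and give each other $t_i$ mass $(1-w)/N$ and label probability $\eta_i$. Fix $f_\pm\in\mathcal H$ with $f_\pm(t_0)=0$ and $f_\pm(t_i)=Nc_i^\pm$. Then $\mathcal K_Pf_\pm/(1-w)=g_\pm$, which minimizes the risk under $\rho_\pm$. Hence $\mathcal D(\lambda)\le4\|f_\pm\|_{\mathcal H}^2\lambda$. Massart's condition holds because $\eta_i\ne1/2$. □

**Proof of Theorem 2.** We construct the data of lemma 3(b) in $\mathbb R^d$. By translation invariance, they then fit in any sufficiently large ball.

*Case a.* For some $\eta_0\ne1/2$, every point of an interval $[\tau_0-\zeta,\tau_0+\zeta]$, $\zeta>0$, minimizes $Q_{\eta_0}$. Fix a unit vector $e$ and a small $\varepsilon>0$. Put $t_1=-\varepsilon e$, $t_2=\varepsilon e$, $\eta_1=\eta_2=\eta_0$, and

$$g_0=\tau_0\,\frac{k(\cdot-t_1)+k(\cdot-t_2)}{k(0)+k(2\varepsilon e)},\qquad g_1=k(\cdot-t_2)-k(\cdot-t_1).$$

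Then $g_0(t_1)=g_0(t_2)=\tau_0$, and $\|g_0\|_\infty$ stays bounded as $\varepsilon\to0$. Since $k$ is even and differentiable at 0, we have $|g_1(t_i)|=|k(0)-k(2\varepsilon e)|=o(\varepsilon)$ for $i=1,2$.

Choose $L_0$ such that $k(xe)\le k(0)/2$ for $x\ge L_0$, and let $J=\lceil L_0/(2\varepsilon)\rceil$. Telescoping gives

$$\sum_{j=0}^{J-1}g_1\big((2j+1)\varepsilon e\big)=k(0)-k(2J\varepsilon e)\ge k(0)/2.$$

So some point $t_0$ satisfies $g_1(t_0)\ge c\varepsilon$, and for small $\varepsilon$ it differs from $t_1$ and $t_2$. Define $g_\pm=g_0+a_\pm g_1$ by requiring $g_\pm(t_0)=\pm1$. Then $|a_\pm|\le C/\varepsilon$, so $g_\pm(t_i)=\tau_0+o(1)$ for $i=1,2$. A small enough $\varepsilon$ meets all the requirements.

*Case b.* Some distinct points have a Gram matrix with a negative eigenvalue. When the configuration is dilated to infinity, its Gram matrix tends to $k(0)I$. Hence some dilate $t_1,\dots,t_N$ has a singular Gram matrix. A nonzero null vector $(c_i)$ gives a function $g_1=\sum_ic_ik(\cdot-t_i)$ that vanishes at every $t_i$.

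The Fourier transform of $g_1$ is $\hat k$ times a nonzero exponential sum. The first factor is nonzero on an open set, and the second is analytic. Thus $g_1\not\equiv0$, and we pick $t_0$ with $g_1(t_0)\ne0$.

Since $k(0)\ne0$, evaluation at each $t_i$, $i\ge1$, is a nonzero functional on the span of $k(\cdot-t_1),\dots,k(\cdot-t_N)$. A real vector space is not a finite union of proper subspaces. So the span contains $g_0$ with $0<|g_0(t_i)|<1$ for all $i\ge1$.

Every $t\in(0,1)$ minimizes some $Q_\eta$ with $\eta>1/2$. Indeed, take subgradients $a$ and $a'$ of $\phi$ at $t$ and $-t$. Then $a'\le a<0$, and $a'\ne a$ because $\phi$ is not affine on $[-t,t]$. For $\eta=a'/(a+a')>1/2$, the number $\eta a-(1-\eta)a'=0$ is a subgradient of $Q_\eta$ at $t$. Negative $t$ follow by symmetry. Thus each $g_0(t_i)$ minimizes some $Q_{\eta_i}$ with $\eta_i\ne1/2$. Take $g_\pm=g_0+a_\pm g_1$ with $g_\pm(t_0)=\pm1$.

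In both cases lemma 3 gives the lower bound. Since $\mathcal D(\lambda)\le\phi(0)$, we have $\mathcal P(1,1,A)\subset\mathcal P(\alpha,\beta,A)$ for $A\ge\max\{1,\phi(0)\}$. This proves the last assertion.

*Upper bound.* For $\rho\in\mathcal P(1,1,A)$, the functions $\mathcal K_Pf_\lambda$ lie in the relatively compact set $\mathcal G_{\sqrt A}$. As $\lambda\to0$, they have a uniform limit point $g$ with $\mathcal E(g)=\mathcal E^*$. By lemma 2(a), $f_cg\ge t_A$ almost surely. The signs of a fixed finite $t_A/2$-net of the closure of $\mathcal G_{\sqrt A}$ therefore include a Bayes rule.

Choose among these finitely many classifiers by minimizing the training error. If a classifier has excess error $e$, its loss minus that of $f_c$ has mean $e$ and second moment at most $Ae$. By Bernstein's inequality, it is selected with probability at most $\exp(-le/(2A+2))$. It thus contributes at most $(2A+2)/l$ to the expected excess error. □

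Corollary 1 follows from theorems 1 and 2, since the hinge loss is not strict and a loss with $\phi''(0)>0$ is not affine near 0.

**Proof of Theorem 3(b).** Define $\varepsilon>0$ by $\beta=\gamma/(\gamma+2+6\varepsilon)$, and put $a=2^{-\varepsilon}$. Let $X\subset\mathbb R$ consist of $t_0=-1$, $t_*=2$, the points $t_j=1/j$ for $j\ge1$, and 0. Write $\mathbf 1_t$ for the indicator of $\{t\}$. Set $\psi=1-\mathbf 1_{t_0}$, $e_j=\mathbf 1_{t_0}+2^{-j}\mathbf 1_{t_j}$, and

$$K=\psi\otimes\psi+\sum_{j\ge1}a^je_j\otimes e_j,\qquad K_{\mathcal H}=\mathbf 1_{t_*}\otimes\mathbf 1_{t_*}+\sum_{j\ge1}a^{2j}\mathbf 1_{t_j}\otimes\mathbf 1_{t_j}.$$

Both are Mercer kernels. Assumption 1 is checked in the appendix.

With $w=1/(2l)$, let $P(t_0)=w$, $P(t_*)=(1-w)/2$, and $P(t_j)=(1-w)(1-a)a^{j-1}/2$. Under $\rho_\pm$, the label is $\pm1$ at $t_0$ and $+1$ elsewhere. Thus $\mathcal E^*=0$ and assumption 3 holds with $\alpha=1$.

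For $f=c_*\mathbf 1_{t_*}+c_j\mathbf 1_{t_j}$,

$$\mathcal K_Pf=\big(c_*P(t_*)+c_jP(t_j)\big)\psi+a^j2^{-j}c_jP(t_j)\,e_j.$$

Choose $c_j$ and then $c_*$ so that $\mathcal K_Pf=\psi\pm e_j$. Both coefficients are at most $C2^ja^{-2j}$ in absolute value, so $\|f\|_{\mathcal H}^2\le C2^{j(2+6\varepsilon)}$. The function $\psi\pm e_j$ equals the label except at $t_j$, where it differs from it by $2^{-j}$. Hence, for $\lambda\le1$,

$$\mathcal D(\lambda)\le\min_{j\ge1}\big\{2^{-j\gamma}+C\lambda2^{j(2+6\varepsilon)}\big\}\le C\lambda^\beta.$$

For $\lambda>1$, use $\mathcal D(\lambda)\le1$. Lemma 3(a) completes the proof. □

### 3.3 Estimation of Leverage.

In this subsection and the next, we work under the hypotheses of theorem 4(a). We may assume that $l$ is large. Put

$$\Delta=l^{-\theta},\qquad \delta=\Delta^{1-\alpha},\qquad m_*=l\lambda^\beta,\qquad m=\lceil m_*\rceil.$$

We call the two cases of equation 3.2 the first and second regimes. Substitution gives, in both regimes,

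$$\lambda^\beta=\max\{l^{-1},\Delta\delta\}\le\delta^2,\qquad m_*^{1-1/r}\lambda^{-1/2}=l\delta^2. \tag{3.3}$$

In the first regime, $\lambda^\beta=\Delta\delta$. In the second, $m=m_*=1$, $\beta>1/2$, and $\delta=\lambda^{(2\beta-1)/4}$. In both, $\delta$ is a negative power of $l$.

The next lemma refines lemma 1. Its determinant step comes from the analysis of greedy algorithms (DeVore, Petrova, & Wojtaszczyk, 2013; Li & Siegel, 2024).

**Lemma 4.** *For every probability measure $\nu$, there is a closed subspace $W\subset\mathcal H$ of codimension at most $2(m-1)$ on which*

$$\|\mathcal K_\nu f\|_\infty^2\le Cm^{1-1/r}\|f\|_{\mathcal H}\|\mathcal K_\nu f\|_{L^2(\nu)},$$

*with $C$ independent of $\nu$ and $m$.*

**Proof.** If a compact operator between Hilbert spaces has $j$th singular value $\sigma_j>0$, the image of its unit ball contains a $j$-dimensional ball of radius $\sigma_j$. Covering that ball at radius $\sigma_j/2$ takes at least $2^j$ balls. Assumption 1 therefore gives $\sigma_j\le Cj^{-1/s}$ for the inclusion $\mathcal H\to L^2(\nu)$. So $\|f\|_{L^2(\nu)}\le Cm^{-1/s}\|f\|_{\mathcal H}$ on a subspace of codimension at most $m-1$.

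Choose $t_1,\dots,t_m$ successively, with $t_j$ maximizing the $\mathcal H_K$-distance from $K(\cdot,t_j)$ to the span of the previous sections. The maximal distances $d_j$ are nonincreasing, and $\prod_jd_j^2$ is the determinant of the Gram matrix.

Suppose $d_m>0$, and let $\nu'$ be uniform on these points. The operator $\mathcal K_{\nu'}$ maps the unit ball of $L^2(\nu')$ into $\bar{\mathcal B}_1$, so its $j$th eigenvalue is at most $Cj^{-1/p}$. The eigenvalues of the Gram matrix are $m$ times larger. Thus

$$d_m^{2m}\le(Cm)^m(m!)^{-1/p},\qquad\text{and so}\qquad d_m^2\le Cm^{1-1/p}.$$

The last bound is trivial if $d_m=0$.

Impose the further $m-1$ conditions that $g=\mathcal K_\nu f$ vanish at $t_1,\dots,t_{m-1}$. Then $\|g\|_\infty\le d_m\|g\|_K$, while lemma 1 gives $\|g\|_K^2\le\|f\|_{L^2(\nu)}\|g\|_{L^2(\nu)}$. Multiplying the bounds proves the lemma. □

**Lemma 5** (Tropp, 2015, theorem 7.7.1). *Let $Y$ be a finite sum of independent centered symmetric matrices $Y_i$ with $\|Y_i\|\le b$ and $\sum_i\mathbb EY_i^2\preceq V$. For $t\ge\|V\|^{1/2}+b/3$,*

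$$\mathrm{Prob}\{\lambda_{\max}(Y)\ge t\}\le4\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+bt/3}\Big).$$

Let $x_0\sim P$ be an independent test point. From now on, $\nu$ is the empirical measure of $x_0,\dots,x_n$. Including $x_0$ makes the operator symmetric in the test point and the labeled inputs. This permits exchangeability arguments of the kind used for ridge regression by Mourtada and Rosasco (2022). Define

$$\|f\|_*^2=\sum_{i=1}^l(\mathcal K_\nu f)(x_i)^2+l\lambda\|f\|_{\mathcal H}^2,\qquad L=\sup_{f\ne0}\frac{(\mathcal K_\nu f)(x_0)^2}{\|f\|_*^2},\qquad h=\frac L{1+L}.$$

**Proposition 2.** *There is a constant $C_1$ such that*

$$\mathbb E\big[h\,\mathbf 1\{h>C_1\delta^2\}\big]\le\frac{4(m-1)}l+Cl\,e^{-c/\delta^2}.$$

**Proof.** Condition on the $n+1$ inputs up to their order, treating repeated points as distinct items. Then $\nu$ is fixed, and we fix $W$ as in lemma 4. Equip $W$ with the squared norm

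$$N(f)=\|\mathcal K_\nu f\|_{L^2(\nu)}^2+\lambda\|f\|_{\mathcal H}^2.$$

For an item $z$, let $a_z\in W$ represent the functional $f\mapsto(\mathcal K_\nu f)(z)$. Lemma 4, equation 3.3, and $r<1$ give $N(a_z)\le v:=C_0l\delta^2$ for a constant $C_0$. The operator $\Sigma=(n+1)^{-1}\sum_za_z\otimes a_z$ satisfies $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le v$.

Select each item independently with probability $l/(2(n+1))$. Except with probability $e^{-l/6}$, the selected set $F$ has at most $l$ items. We can couple $F$ with the uniformly distributed labeled set so that the latter contains $F$ whenever $|F|\le l$.

Apply lemma 5, on the span of the $a_z$, to

$$Y=\Sigma-\frac2l\sum_{z\in F}a_z\otimes a_z.$$

Its centered summands have norm at most $2v/l$, and their variances sum to at most $(2v/l)\Sigma$. Raising the largest eigenvalue of $\Sigma$ to 1 gives an admissible $V$ with $\|V\|=2v/l$ and $\operatorname{tr}V/\|V\|\le v+1$. Since $l\ge\delta^{-2}$, outside an event of probability $Cle^{-c/\delta^2}$ we have both $|F|\le l$ and $Y\preceq I/2$. Then, for $f\in W$,

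$$N(f)\le\frac2l\sum_{i=1}^l(\mathcal K_\nu f)(x_i)^2+\frac12N(f)+\lambda\|f\|_{\mathcal H}^2.$$

Hence $N(f)\le4\|f\|_*^2/l$, and

$$(\mathcal K_\nu f)(x_0)^2\le4C_0\delta^2\|f\|_*^2\qquad(f\in W). \tag{3.4}$$

Now give $\mathcal H$ the squared norm $\|f\|_*^2+(\mathcal K_\nu f)(x_0)^2$, which is symmetric in $x_0,\dots,x_l$. In this norm, $h$ is the squared norm of the functional $f\mapsto(\mathcal K_\nu f)(x_0)$. Write $h=h'+h''$ for the contributions of $W$ and its orthogonal complement.

For an orthonormal basis $(\varphi_j)$ of the complement,

$$h''=\sum_j(\mathcal K_\nu\varphi_j)(x_0)^2,\qquad \sum_{i=0}^l\sum_j(\mathcal K_\nu\varphi_j)(x_i)^2\le2(m-1).$$

Exchangeability gives $\mathbb Eh''\le2(m-1)/l$. When equation 3.4 holds, $h'\le4C_0\delta^2$, so $h>8C_0\delta^2$ implies $h\le2h''$. Take $C_1=8C_0$, and use $h\le1$ on the exceptional event. □

### 3.4 Estimation of Hypothesis, Sample, and Approximation Errors.

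Let $\tilde f$ solve equation 2.2 with $\mathcal K_\nu$ in place of $\mathcal K_{\hat P}$. Let $\bar f$ minimize its noiseless counterpart,

$$J(f)=\sum_{i=1}^l\big((\mathcal K_\nu f)(x_i)-f_\rho(x_i)\big)^2+l\lambda\|f\|_{\mathcal H}^2.$$

The prediction error $(\mathcal K_{\hat P}f_{\mathbf z}-f_\rho)(x_0)$ is the sum of

$$E_1=(\mathcal K_{\hat P}f_{\mathbf z}-\mathcal K_\nu\tilde f)(x_0),\qquad E_2=\mathcal K_\nu(\tilde f-\bar f)(x_0),\qquad E_3=(\mathcal K_\nu\bar f-f_\rho)(x_0).$$

**Proposition 3.** *On the event $h\le1/2$, the following hold for every $j\ge1$.*

*(a) $|E_1|\le C(\sqrt h+\delta)$.*

*(b) $\mathbb E[|E_2|^j\mid x_0,\dots,x_n]\le C_jh^{j/2}$.*

*(c) In the first regime, $|E_3|\le U_0$ for a variable with $\mathbb EU_0^2\le C\Delta\delta$. In the second regime, $|E_3|\le(\sqrt h+\delta)V_0$ for a variable with $\mathbb E[V_0^j\mid x_0]\le C_j$.*

**Proof.** On this event, $L\le2h\le1$. Let $S,\hat S:\mathcal H\to\mathbb R^l$ evaluate $\mathcal K_\nu f$ and $\mathcal K_{\hat P}f$ at the labeled inputs. Put $M=S^*S+l\lambda I$, and let $\Phi\in\mathcal H$ represent $f\mapsto(\mathcal K_\nu f)(x_0)$. Then $\|f\|_*^2=\langle f,Mf\rangle$ and $L=\langle\Phi,M^{-1}\Phi\rangle$.

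(a) We have $\|(\mathcal K_\nu-\mathcal K_{\hat P})f\|_\infty\le C\|f\|_{\mathcal H}/n$, so $\|S-\hat S\|\le C\sqrt l/n$. Comparison with zero gives $\|\mathbf y-\hat Sf_{\mathbf z}\|\le\sqrt l$ and $\|f_{\mathbf z}\|_{\mathcal H}\le\lambda^{-1/2}$. Subtracting the normal equations yields

$$M(\tilde f-f_{\mathbf z})=(S-\hat S)^*(\mathbf y-\hat Sf_{\mathbf z})+S^*(\hat S-S)f_{\mathbf z}.$$

Taking the inner product with $\tilde f-f_{\mathbf z}$ gives

$$\|\tilde f-f_{\mathbf z}\|_*\le\frac{C\sqrt l}{n\sqrt\lambda}\le C,$$

because $n\ge l$ and $n\ge1/\lambda$. Therefore $|E_1|\le C\sqrt L+C/(n\sqrt\lambda)\le C\sqrt L+Cl^{-1/2}$, and $l^{-1/2}\le\delta$.

(b) Here $E_2=\sum_iw_i(y_i-f_\rho(x_i))$, where $w=SM^{-1}\Phi$ depends only on the inputs and $\|w\|^2\le L$. Hoeffding's inequality gives the moment bounds.

(c) Put $Z_i=(\mathcal K_\nu-\mathcal K_P)f_\lambda(x_i)$ for $0\le i\le l$. Given $x_0$ and $x_i$, this is an average of $n+1$ terms bounded by $C\|f_\lambda\|_{\mathcal H}$, all but at most two of them independent and centered. Since $\|f_\lambda\|_{\mathcal H}^2/n\le A\lambda^\beta$, Hoeffding's inequality gives

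$$\mathbb E[|Z_i|^j\mid x_0]\le C_j\lambda^{\beta j/2}. \tag{3.5}$$

In the first regime, let $f^+$ minimize $J$ with the term $i=0$ added, and let $\xi_i=(\mathcal K_\nu f^+-f_\rho)(x_i)$. Stationarity gives $f^+-\bar f=-\xi_0M^{-1}\Phi$. Hence $E_3=(1+L)\xi_0$, and we take $U_0=2|\xi_0|$. The residuals $\xi_0,\dots,\xi_l$ are exchangeable. Comparing $f^+$ with $f_\lambda$ and using equation 3.5, we obtain

$$\mathbb E\xi_0^2\le\mathbb E(\mathcal K_\nu f_\lambda-f_\rho)(x_0)^2+\lambda\|f_\lambda\|_{\mathcal H}^2\le C\lambda^\beta=C\Delta\delta.$$

In the second regime, put $b_i=(\mathcal K_Pf_\lambda-f_\rho)(x_i)$. Proposition 1(ii) with $\gamma=2$ gives $|b_i|\le C\delta$ almost surely. Since $J(f_\lambda)=J(\bar f)+\|f_\lambda-\bar f\|_*^2$,

$$|E_3|\le\sqrt{L\,J(f_\lambda)}+|Z_0|+C\delta.$$

As $l\lambda^\beta=1$, we also have $J(f_\lambda)\le2\sum_{i=1}^lZ_i^2+2\sum_{i=1}^lb_i^2+A$. The first sum has bounded conditional moments of every order, by equation 3.5 and Minkowski's inequality. The second is independent of $x_0$ and consists of independent, bounded, nonnegative terms whose means sum to at most $A$. It therefore has a bounded exponential moment. Take $V_0=\sqrt{2J(f_\lambda)}+|Z_0|/\delta+C$, recalling that $\lambda^{\beta/2}\le\delta$. □

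**Proof of Theorem 4(a).** Let $I$ and $I'$ be the indicators of $\{h\le C_1\delta^2\}$ and $\{C_1\delta^2<h\le1/2\}$. In the first regime, set

$$B=\{h>1/2\},\qquad U=U_0+I'(C\sqrt h+|E_2|),\qquad V=C\delta+I|E_2|.$$

In the second, set

$$B=\{I=0\},\qquad U=0,\qquad V=I(|E_1|+|E_2|+|E_3|).$$

The bound in proposition 2 is at most $C\Delta\delta$ in the first regime. In the second, where $m=1$, it decays faster than every power of $l$. Together with proposition 3, this shows that the prediction error is at most $U+V$ in absolute value outside $B$, and that

$$\mathrm{Prob}(B)\le C\Delta,\qquad \mathbb EU^2\le C\Delta\delta,\qquad \mathbb E[V^j\mid x_0]\le C_j\delta^j.$$

Put $q=\alpha/(1-\alpha)$. Assumption 3 applied to $\{|f_\rho|\le t\}$ gives $P(|f_\rho|\le t)\le Ct^q$. If $\hat f(x_0)\ne f_c(x_0)$, the prediction error is at least $|f_\rho(x_0)|$ in absolute value. By equation 2.1 and Markov's inequality, the expected excess error is therefore at most

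$$\mathrm{Prob}(B)+\delta P(|f_\rho|\le\delta)+\frac{4\,\mathbb EU^2}\delta+C_j\delta^j\int_{|f_\rho|>\delta}|f_\rho|^{1-j}\,dP.$$

For $j>q+1$, summing over dyadic values of $|f_\rho|$ bounds the last term by $C\delta^{1+q}$. Since $\delta^{1+q}=\Delta$, all four terms are $O(\Delta)$. □

### 3.5 Lower Bound for the Least Square Loss.

We use Assouad's hypercube method, as do Audibert and Tsybakov (2007). Each cell of the construction has light points, where the label is hard to learn, and heavy points, through which the integral operator produces the signal on the light ones.

**Proof of Theorem 4(b).** Let

$$X=(\{0\}\cup\{1/i:i\ge1\})\times\{-1,1\}\times[0,1].$$

For $x=(z,\sigma,\xi)$, define $\chi_i(x)=\sigma\mathbf 1\{z=1/i\}$, $e_i(x)=\xi\chi_i(x)$, and $\psi(x)=1-\xi$. Take

$$K=\psi\otimes\psi+\sum_{i\ge1}i^{1-1/p}e_i\otimes e_i,\qquad K_{\mathcal H}=\psi\otimes\psi+\sum_{i\ge1}i^{1-2/s}\chi_i\otimes\chi_i.$$

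The terms of each series have disjoint supports and tend to zero uniformly, so both kernels are Mercer kernels. Assumption 1 is checked in the appendix.

Keep $\lambda,\Delta,\delta,m_*,m$ as above, and put $\xi_0^2=\lambda^\beta/\delta^2$. This equals $\Delta^\alpha$ in the first regime and $l^{-1/(2\beta)}$ in the second. By equation 3.3, $\Delta^\alpha\le\xi_0^2\le1/4$ for large $l$.

Spread mass $\Delta^\alpha$ uniformly over the light points $(1/i,\pm1,1)$, $i\le m$. Spread the remaining mass uniformly over the heavy points $(1/i,\pm1,\xi_0)$, $i\le m$. This defines $P$, and $\|e_i\|_{L^2(P)}^2\le2\xi_0^2/m$. For $\omega\in\{-1,1\}^m$, let $\rho_\omega$ have marginal $P$ and regression function

$$f_\omega=\frac\psi2+\frac\delta8\sum_{i\le m}\omega_ie_i.$$

Then $|f_\omega|=\delta/8$ on the light points, and $1/8\le f_\omega\le5/8$ on the heavy ones.

*Noise condition.* Let $S\subset X$ and $e=\int_S|f_\omega|\,dP$. The heavy part of $S$ has mass at most $8e\le8e^\alpha$. The light part has mass at most

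$$\min\{8e/\delta,\Delta^\alpha\}\le(8e/\delta)^\alpha\Delta^{\alpha(1-\alpha)}\le8e^\alpha.$$

So assumption 3 holds with constant 16.

*Approximation condition.* Symmetry in $\sigma$ makes $\psi$ orthogonal to every $e_i$ and $\chi_i$. Thus

$$\mathcal K_P\psi=\|\psi\|_{L^2(P)}^2\psi,\qquad \mathcal K_P\chi_i=i^{1-1/p}\Big(\int e_i\chi_i\,dP\Big)e_i.$$

Here $\|\psi\|_{L^2(P)}^2\ge3/16$, and $\int e_i\chi_i\,dP\ge\xi_0/m$ for $i\le m$. Hence $\psi/2=\mathcal K_Pf^{(0)}$ with $\|f^{(0)}\|_{\mathcal H}\le C$. Also, $f_\omega-\psi/2=\mathcal K_Pf^{(1)}$ with $f^{(1)}=\sum_{i\le m}c_i\chi_i$ and $|c_i|\le\delta m^{1/p}/\xi_0$.

Equation 3.3 gives $m_*^{1/r}=\lambda^{\beta-1/2}/\delta^2$. Since $m\le2m_*$,

$$\|f^{(1)}\|_{\mathcal H}^2\le\frac{m^{2/r}\delta^2}{\xi_0^2}\le C\lambda^{\beta-1},\qquad \|\mathcal K_Pf^{(1)}\|_{L^2(P)}^2\le\delta^2\xi_0^2=\lambda^\beta.$$

To bound $\mathcal D(\lambda')$, use $f^{(0)}+f^{(1)}$ when $\lambda'\le\lambda$, use $f^{(0)}$ when $\lambda<\lambda'\le1$, and use 0 when $\lambda'>1$. In each case $\mathcal D(\lambda')\le C\lambda'^\beta$. Thus all $\rho_\omega$ belong to $\mathcal P(\alpha,\beta,A)$ for large $A$.

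*Testing.* The Kullback–Leibler divergence between two signs with means $a,a'\in[-5/8,5/8]$ is at most $(a-a')^2/(1-a'^2)\le2(a-a')^2$. The unlabeled data have the same law for all $\omega$. If $\omega$ and $\omega'$ differ only in coordinate $i$, the divergence between the laws of the data is therefore at most

$$2l(\delta/4)^2\|e_i\|_{L^2(P)}^2\le\frac{l\lambda^\beta}{4m}\le\frac14.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Their Bayes labels are opposite at both light points of cell $i$. Averaged over $\omega$, every rule thus misclassifies each light point with probability at least $1/4$. Its average excess error is at least $\frac14\Delta^\alpha\delta/8=\Delta/32$. □

## 4 Conclusion

In the limiting case, and for the kernels and losses of corollary 1, the rate $l^{-1}$ can be beaten exactly when the outer kernel is definite and the loss is strict. A strict loss makes the observed labels determine the target on the bulk of the distribution. A definite outer kernel then makes those values determine it on rare regions. Theorems 3 and 4 quantify this effect away from the limiting case.

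Three points remain open. Theorem 2 does not cover an indefinite window combined with a strict loss that is affine near 0, such as $|1-t|$. Its upper bound uses selection from a finite class, and we have not shown that equation 2.2 attains it. Theorem 3 leaves the endpoint $\beta=\gamma/(\gamma+2)$ undecided.

## Appendix: Covering Numbers of the Examples

In theorem 3(b), every element of $\mathcal B_1$ or $\bar{\mathcal B}_1$ is a series in fixed functions bounded by 1, with $j$th coefficient at most $a^j$ in absolute value. Truncating after $O(\log(1/\varepsilon))$ terms and discretizing the coefficients gives $\log\mathcal N_\infty=O(\log^2(1/\varepsilon))$ as $\varepsilon\to0$. Hence assumption 1 holds for all $s,p>0$.

In theorem 4(b), the coefficient of $\psi$ lies in $[-1,1]$ and contributes only a logarithmic term. Because the supports are disjoint, it remains to cover, in $\ell_\infty$, the sets

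$$\Big\{(c_i):\sum_i(i^\tau|c_i|)^v\le1\Big\}.$$

Here $(\tau,v)=(1/s-1/2,\,2)$ for $\mathcal B_1$, and $(\tau,v)=(1/p-1,\,1)$ for $\bar{\mathcal B}_1$. The required estimate is classical (Carl, 1981), and we include a short proof.

Round each $c_i/\varepsilon$ toward zero to an integer $n_i$. With $b=\tau v>0$ and $M=\varepsilon^{-v}$, we have $\sum_ii^b|n_i|\le M$. For every $y>0$, the number of such integer sequences is at most

$$e^{yM}\prod_{i\ge1}\coth(yi^b/2)\le\exp\Big(yM+\int_0^\infty\log\coth(yx^b/2)\,dx\Big)=\exp\big(yM+Cy^{-1/b}\big).$$

Taking $y=M^{-b/(1+b)}$ bounds the logarithm by $C\varepsilon^{-1/(\tau+1/v)}$. This equals $C\varepsilon^{-s}$ and $C\varepsilon^{-p}$ in the two cases. □
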